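# Multiple-Instance Learning with Shapelets Extracted from the Sample: Sharp Thresholds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when shapelets can be taken from the training sample in Multiple-Instance Learning (MIL). Many methods represent a bag by its distances to the training instances, and the representer theorem of Suehiro et al. (2018) has been read as support for this choice. Suppose that one unknown shapelet is within distance $1$ of every positive bag and at distance at least $c>1$ from every negative bag. We find the optimal error of all such methods, given $m$ bags of size at most $r$, up to factors depending only on $c$. For $c\le\sqrt2$, they cannot beat random guessing, even when $r=2$. For $c>1+\sqrt2$, the rate is $(\log r)/m$, which unrestricted learners attain for every $c>1$. In between, the rate is $r^{k(c)}/m$, where the integer $k(c)$ is the escape time of a quadratic map and takes every positive value. A linear program attains these rates up to logarithmic factors. We also extend the lower bounds to time-series classification.

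## 1 Introduction

In Multiple-Instance Learning (MIL), a learner sees labeled sets of instances, called bags, and has to predict the labels of new bags (Dietterich et al., 1997). A common approach scores a bag $B$ by

$$
g(B)=\sum_{\mathbf u\in U}w_{\mathbf u}\max_{x\in B}\langle \mathbf u,\Phi(x)\rangle, \tag{1}
$$

where $\Phi$ is the feature map of a kernel and each $\mathbf u$ is called a *shapelet*. Hypotheses of this kind also appear in Shapelet Learning (SL), where a bag consists of the subsequences of a time series.

The usual heuristic extracts the shapelets from the set $P_S$ of training instances. Chen et al. (2006) use $U=\{\Phi(z)\mid z\in P_S\}$ with the Gaussian kernel. Ye and Keogh (2009) and Hills et al. (2014) pass distances to training subsequences to a decision tree or another classifier.

Suehiro et al. (2018, 2020) instead let $U$ be the whole unit ball of the Hilbert space. They prove that their weak learning problem is solved by a shapelet of the form $\sum_{z\in P_S}\alpha_z\Phi(z)$, and they regard this as a justification of the heuristic. However, the heuristic allows only one nonzero coefficient in each shapelet. We ask how far the justification extends to that case.

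### 1.1 Our Contributions

We study a setting that favors the heuristic: a single Euclidean shapelet separates the two classes with distance ratio $c$. The learner may use all training instances as shapelets and apply any function to the resulting features. We prove that the worst-case number of bags needed for a small expected error $\epsilon$ is as follows.

| Ratio $c$ | Extracted shapelets | Unrestricted learner |
|---|---|---|
| $c>1+\sqrt2\approx2.414$ | $\Theta((\log r)/\epsilon)$ | $\Theta((\log r)/\epsilon)$ |
| $c_2<c\le1+\sqrt2$, where $c_2\approx1.967$ | $\Theta(r/\epsilon)$ | $\Theta((\log r)/\epsilon)$ |
| $c_3<c\le c_2$, where $c_3\approx1.791$ | $\Theta(r^2/\epsilon)$ | $\Theta((\log r)/\epsilon)$ |
| $c_{k+1}<c\le c_k$, where $c_k\downarrow\sqrt2$ | $\Theta(r^k/\epsilon)$ | $\Theta((\log r)/\epsilon)$ |
| $1<c\le\sqrt2$ | no dimension-free bound | $\Theta((\log r)/\epsilon)$ |

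The lower bounds come from explicit examples on which the formulation of Suehiro et al. has a constant margin. Thus the linear combinations in their representer theorem cannot be replaced by single instances, whatever classifier is placed on top.

We then justify the heuristic throughout the remaining range $c>\sqrt2$. A linear program over extracted shapelets attains the optimal exponent, and the Gaussian hypothesis of Chen et al. separates the sample with an inverse polynomial gap.

Finally, we realize the examples as time series. For series of length $L$ and $c<\sqrt2$, extraction can require $2^{\Omega(L)}$ examples, although $O(\log L)$ suffice for an unrestricted learner.

### 1.2 Comparison to Related Work

Sabato and Tishby (2012) show that the sample complexity of margin-based MIL is polylogarithmic in the bag size. Their bounds, like those of Suehiro et al. (2018, 2020) and Sangnier et al. (2016), control the error of a hypothesis that fits the sample. They do not say whether extracted shapelets yield a good hypothesis. Our rate for unrestricted learners is a log-sharp bound of this kind, and we include it as a baseline.

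For single instances, extraction is well understood. Kernel values at randomly drawn examples approximately preserve separability, and the number of examples needed depends only on the margin and the accuracy (Balcan et al., 2006). We show that this fails for bags of size two.

Grabocka et al. (2014) found empirically that learned shapelets can outperform extracted ones. The observation closest to our examples is due to Cheplygina et al. (2016). On text data, they noticed that informative instances lie far apart, so that the nearest match to an informative prototype is a background instance. Our examples repeat this effect on several scales, and our upper bound limits the number of scales. We know of no earlier result that gives the thresholds or exponents above.

## 2 Preliminaries

A bag is a nonempty subset of $\mathbb R^\ell$ with at most $r$ elements, where $r\ge2$. For $z\in\mathbb R^\ell$, let $d(z,B)=\min_{x\in B}\|z-x\|$, with the Euclidean norm. The sample $S=((B_1,y_1),\dots,(B_m,y_m))$ is drawn independently from a distribution $D$ over labeled bags, and $P_S=\bigcup_iB_i$. We take $D$ to have finite support to avoid questions of measurability. The error of a classifier $f$ is $\mathcal E_D(f)=\Pr_{(B,y)\sim D}[f(B)\ne y]$.

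For $c>1$, a distribution or a sample is *$c$-separated* if some $z^*\in\mathbb R^\ell$ satisfies

$$
d(z^*,B)\le1\ \text{ for all positive bags},\qquad d(z^*,B)\ge c\ \text{ for all negative bags}.
$$

An instance within distance $1$ of $z^*$ is called a *witness*.

A possibly randomized learner is *extraction-based* if its output has the form

$$
f(B)=F\big((d(z,B))_{z\in P_S}\big), \tag{2}
$$

where the function $F$ may depend on $S$ in any way. This includes (1) with $U=\{\Phi(z)\mid z\in P_S\}$, for any real weights and any kernel that decreases with the distance. It also includes trees and forests over these features.

We study the dimension-free minimax error

$$
R_{\rm ext}(c,r,m)=\sup_\ell\ \inf_A\ \sup_D\ \mathbb E\,[\mathcal E_D(A(S))],
$$

where $A$ is extraction-based and $D$ is $c$-separated. We define $R_{\rm all}$ in the same way with $A$ unrestricted. Hidden constants depend only on $c$, unless stated otherwise.

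## 3 Optimal Rates for Extracted Shapelets

Define

$$
T_c(a)=\frac{c^2-1+2a^2}{2c},\qquad a_0=0,\qquad a_{j+1}=T_c(a_j),
$$

and let $k(c)=\sup\{j\mid a_0,\dots,a_j\le1\}$.

If $c\le\sqrt2$, then $T_c$ maps $[0,c/2]$ into itself, so $k(c)=\infty$. If $c>\sqrt2$, the identity

$$
T_c(a)-a=\frac{(a-c/2)^2}{c}+\frac{c^2-2}{4c}
$$

shows that the sequence increases strictly and that $k(c)$ is finite.

The map $T_c(a)$ is continuous and strictly increasing in both $c>1$ and $a\in[0,1]$. Hence, for $j\geq 1$, we have $k(c)=j$ exactly on an interval $(c_{j+1},c_j]$, and $a_j=1$ at $c=c_j$. The first jump is at $c_1=1+\sqrt2$, and $k(c)=0$ above it.

**Theorem 1.** *Let $c>1$, $r\ge2$ and $m\ge1$.*

*(i) If $c\le\sqrt2$, then $R_{\rm ext}(c,r,m)=1/2$.*

*(ii) If $\sqrt2<c\le1+\sqrt2$, then $R_{\rm ext}(c,r,m)=\Theta(\min\{1,r^{k(c)}/m\})$.*

*(iii) If $c>1+\sqrt2$, then $R_{\rm ext}(c,r,m)=\Theta(\min\{1,(\log r)/m\})$.*

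*In all three cases, $R_{\rm all}(c,r,m)=\Theta(\min\{1,(\log r)/m\})$.*

To see where $T_c$ comes from, put $z^*=0$. Take unit witnesses $x$ in the sample and $x'$ in a test bag, with $\langle x,x'\rangle=a^2$. The shapelet $x$ cannot detect $x'$ if the test bag contains a decoy that is at least as close to $x$. A decoy $cq$ with $\|q\|=1$ has this property exactly when $\langle x,q\rangle\ge T_c(a)$. One decoy therefore deals with a spherical cap of training witnesses.

Inside this cap, the average inner product is at least $T_c(a)^2$, and the argument can be repeated. Each repetition multiplies the number of witnesses by about $r$, until the height of the cap exceeds $1$. All proofs are in the supplementary materials.

**Remark.** In the variable $x=a/c$, the iteration is $x\mapsto x^2+\frac14+\eta$ with $\eta=(c^2-2)/(4c^2)$. Klebanoff (2001) proved that the orbit of $0$ under this map first exceeds $2$ after $(\pi+o(1))/\sqrt\eta$ steps as $\eta\downarrow0$. Only a bounded number of these steps lie between $1/c$ and $2$. Therefore

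$$
k(c)\sim\frac{2\sqrt2\,\pi}{\sqrt{c^2-2}}\qquad\text{as }c\downarrow\sqrt2 .
$$

**Comparison with the existing bounds.** Let $\Phi$ be the feature map of the kernel $e^{-\|z-x\|^2}$, and append the constant coordinate $1$. Put $\theta=(e^{-1}+e^{-c^2})/2$. The shapelet $(\Phi(z^*),-\theta)/\sqrt2$ has norm at most $1$ and margin at least $(e^{-1}-e^{-c^2})/(2\sqrt2)$ on every $c$-separated sample.

Consequently, a hard-margin solution over the infinite class of Suehiro et al. has error $O(\log(mr)\log(m)/\sqrt m)$ with high probability. This is the bound of Sabato and Tishby, in the form quoted in Section 5 of Suehiro et al. (2018). For constant error, the infinite class thus needs polylogarithmically many bags in $r$, whereas extraction can need any fixed power of $r$ or fail altogether.

## 4 Algorithms

The upper bounds for extraction rest on the following geometric statement. Some ball centered at a witness captures many witnesses and meets few negative bags.

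**Theorem 2 (Weak Learning Theorem).** *For every $c>\sqrt2$ there is $\kappa(c)>0$ with the following property. Let $\mu$ be a finitely supported distribution on the unit ball. Let $Q$ be a finitely supported distribution on bags with $d(0,B)\ge c$. Then there are $x\in\operatorname{supp}\mu$ and $t\ge0$ such that*

$$
M:=\Pr_{x'\sim\mu}[\|x-x'\|\le t]\ge\kappa(c)\,r^{-k(c)}
\qquad\text{and}\qquad
\Pr_{B\sim Q}[d(x,B)\le t]\le \frac M4 .
$$

This suggests combining the stumps

$$
H_S=\big\{B\mapsto\mathbf 1[d(z,B)\le\|z-z'\|]\ \big|\ z,z'\in P_S\big\}
$$

by a linear program, in the spirit of LPBoost (Demiriz et al., 2002). We ask for a multiplicative gap between the classes, so that the sample size scales with $1/\gamma$ rather than $1/\gamma^2$.

**OP 1: Multiplicative Margin Problem**

$$
\max_{g\in\operatorname{conv}(H_S),\ \gamma}\ \gamma
\qquad\text{sub.to}\quad g(B_i)-2g(B_j)\ge\gamma\quad(y_i=+1,\ y_j=-1).
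$$

**Algorithm 1: Voting with extracted shapelets**

1. If all labels in $S$ agree, return that constant.
2. Solve OP 1 to obtain $g$. Set $\theta=\min_{i:y_i=+1}g(B_i)$ and $N=\lceil32\ln(2m)/\theta\rceil$.
3. Draw $N$ stumps independently according to the weights of $g$. Let $f(B)=+1$ if at least $3N\theta/4$ of them equal $1$ on $B$, and $f(B)=-1$ otherwise.
4. Repeat Step 3 until $f$ is consistent with $S$, and return $f$.

The algorithm needs neither $c$ nor the scale of the data.

**Theorem 3.** *Fix $c>\sqrt2$ and let $D$ be $c$-separated. Algorithm 1 runs in expected polynomial time, and with probability at least $1-\delta$ its output satisfies*

$$
\mathcal E_D(f)=O\!\left(\frac{r^{k(c)}\log(2m)\log(mr)+\log(1/\delta)}{m}\right).
$$

The hypothesis of Chen et al. (2006) also works down to the threshold $\sqrt2$, provided that the bandwidth depends on the bag size.

**Theorem 4.** *Let $c>\sqrt2$ and $K(z,x)=e^{-\sigma\|z-x\|^2}$ with $\sigma=2\ln(2r)/(c^2-2)$. Let $S$ be a $c$-separated sample containing a positive bag. Then there are a probability vector $\mathbf w$ over $P_S$ and a number $E\ge(2r)^{-4/(c^2-2)}$ such that*

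$$
g(B)=\sum_{z\in P_S}w_z\max_{x\in B}K(z,x)
$$

*is at least $E$ on the positive bags of $S$ and at most $E/2$ on the negative bags.*

We do not claim that the exponent in Theorem 4 is optimal for the Gaussian kernel.

## 5 Lower Bounds for SL

For a shapelet length $\ell$, a time series $\boldsymbol\tau\in\mathbb R^L$ gives the bag of its windows, that is, its contiguous subsequences, of length $\ell$. The upper bounds above apply with $r=L$.

The lower bounds need a further argument, since windows overlap and misaligned windows supply additional shapelets. We also allow the learner to use several lengths. It may take every training window of length at most $\ell_{\max}$ and measure its distance to the nearest test window of the same length.

**Theorem 5.** *Consider either of the following cases.*

*(i) Let $1<c<\sqrt2$ and $n\ge2$, and put $h=1$.*

*(ii) Let $k\ge1$, $1<c<c_k$ and $b\ge2$, and put $n=b^k$ and $h=kb$.*

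*There is $\ell=O(\log n)$, with a constant depending only on $c$ and $k$, such that the following holds for every $\ell_{\max}\ge\ell$. Some distribution of time series of a common length $L\le(2h+7)\ell_{\max}$ is $c$-separated by a shapelet of length $\ell$, but every extraction-based learner using lengths up to $\ell_{\max}$ has expected error at least $\frac12(1-m/n)$ on it.*

Take $\ell_{\max}=\ell$ and ask for error $1/4$. For $c<\sqrt2$, extraction needs $2^{\Omega(L)}$ of these time series. For $c_{k+1}<c<c_k$, it needs $\Omega((L/\log L)^k)$, which matches the upper bound $O(L^k)$ up to logarithms. An unrestricted learner needs $O(\log L)$ in both cases.

## A Supplementary materials

### A.1 Proof of Theorem 1: Lower Bounds

**Definition 1** [Masked family]. A *masked family* of size $n$, ratio $c$ and slack $\Delta\ge0$ consists of points $x_v$ and nonempty finite sets $C_v$, for $v\in[n]$, such that:

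- $\|x_v\|\le1$ and $d(0,C_v)\ge c$;
- whenever $w\ne v$, every $p\in C_w\cup\{x_w\}$ either belongs to $C_v$ or satisfies $d(p,C_v)^2\le\|p-x_v\|^2-\Delta$.

**Lemma 1.** *Take a masked family with $|C_v|\le r-1$ and a distribution $\nu$ on $[n]$. Let $D$ draw $v\sim\nu$ and then output $(C_v\cup\{x_v\},+1)$ or $(C_v,-1)$ with equal probability. Then $D$ is $c$-separated, and every extraction-based learner has expected error at least*

$$
\frac12\sum_v\nu_v(1-\nu_v)^m. \tag{3}
$$

*Proof.* The origin separates $D$. With probability $(1-\nu_v)^m$, the index $v$ does not occur in the sample. In that event, $d(p,C_v\cup\{x_v\})=d(p,C_v)$ for every $p\in P_S$. Any classifier (2) then gives the same label to the two bags of index $v$, and errs on mass $\nu_v/2$. ∎

The distribution in Lemma 1 is fixed, so the bound holds even for a learner that knows $D$ and $z^*$.

For uniform $\nu$, the value of (3) is at least $\frac12(1-m/n)$. For $n\ge2$, we can instead give mass $1/\max\{n,m+1\}$ to each of $n-1$ indices and the rest to the last index, following Ehrenfeucht et al. (1989). Since $(1-\frac1{m+1})^m\ge1/e$, the value of (3) is then at least

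$$
\frac{n-1}{2e\max\{n,m+1\}}\ge\frac1{8e}\min\Big\{1,\frac nm\Big\}. \tag{4}
$$

**Lemma 2.** *For $1<c\le\sqrt2$ and every $n$, there is a masked family of size $n$, ratio $c$ and slack $c(\sqrt2-c)$ with $|C_v|=1$.*

*Proof.* Take orthonormal vectors $e_0,\dots,e_n$. Put $x_v=(e_0+e_v)/\sqrt2$ and $C_v=\{ce_0\}$. For $w\ne v$, we have $\|x_w-x_v\|^2=1$ and $\|x_w-ce_0\|^2=1-c(\sqrt2-c)$. ∎

**Lemma 3.** *Let $c>1$ and $0=\beta_0<\beta_1<\dots<\beta_k=1$. Suppose that*

$$
\Delta:=2c\min_{1\le i\le k}\big(\beta_i-T_c(\beta_{i-1})\big)\ge0 .
$$

*For every $b\ge2$, there is a masked family of size $b^k$, ratio $c$ and slack $\Delta$ with $|C_v|=kb$. It uses at most $3b^k$ distinct points.*

*Proof.* Take orthonormal vectors $e_w$ indexed by the words over $[b]$ of length $1,\dots,k$. Write $w|i$ for the prefix of $w$ of length $i$. For a word $w$ of length $j$, define the unit vector

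$$
q_w=\frac1{\beta_j}\sum_{i=1}^j\sqrt{\beta_i^2-\beta_{i-1}^2}\ e_{w|i}.
$$

If the longest common prefix of $w$ and $w'$ has length $i$, then

$$
\langle q_w,q_{w'}\rangle=\frac{\beta_i^2}{\beta_{|w|}\beta_{|w'|}}. \tag{5}
$$

The family is indexed by the words $v$ of length $k$. Put $x_v=q_v$. Let $C_v$ consist of the $kb$ points $cq_w$, where $w$ is obtained by appending one letter to a proper, possibly empty, prefix of $v$. There are $b^k$ witnesses and at most $2b^k$ other points.

Fix $v$, and let $p\ne x_v$ be any point of the family. Write $p=sq_w$ with $s\in\{1,c\}$ and $j=|w|$. If $w$ is a prefix of $v$, then $s=c$ and $p\in C_v$.

Otherwise, let $i$ be the first position at which $w$ and $v$ differ. Then $cq_{w|i}\in C_v$. By (5), $\langle q_w,q_v\rangle=\beta_{i-1}^2/\beta_j$ and $\langle q_w,q_{w|i}\rangle=\beta_i/\beta_j$. Therefore

$$
\|p-x_v\|^2-\|p-cq_{w|i}\|^2=1-c^2+\frac{s}{\beta_j}\cdot2\,(c\beta_i-\beta_{i-1}^2).
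$$

The definition of $\Delta$ gives $2(c\beta_i-\beta_{i-1}^2)\ge c^2-1+\Delta>0$. Since $s/\beta_j\ge1$, the right-hand side is at least $\Delta$. ∎

*Proof of the lower bounds in Theorem 1.* We begin with unrestricted learners, using the usual shattering argument (cf. Sabato and Tishby, 2012). Let $n=\lfloor\log_2r\rfloor+1\ge2$. Choose points $z_J\in\mathbb R$, for $J\subseteq[n]$, at mutual distances at least $c$. The bag $B_v=\{z_J\mid v\in J\}$ has size $2^{n-1}\le r$.

Choose $J$ uniformly, draw indices $v$ from $\nu$, and label $B_v$ positive exactly when $v\in J$. This distribution is $c$-separated by $z_J$. The label of an unseen index is uniform given the sample, so the average error of any learner is at least (3). By (4),

$$
R_{\rm ext}\ge R_{\rm all}=\Omega(\min\{1,(\log r)/m\}). \tag{6}
$$

This also gives the lower bound in (iii).

For (i), apply Lemmas 1 and 2 with uniform $\nu$ and let $n\to\infty$.

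For (ii), let $k=k(c)\ge1$. If $r\le2k$, then $r^k$ is bounded in terms of $c$, and (6) suffices. Otherwise, put $b=\lfloor(r-1)/k\rfloor\ge\max\{2,r/(2k)\}$. Apply Lemma 3 with $\beta_j=a_j$ for $j<k$ and $\beta_k=1\ge a_k$. Lemma 1 and (4), with $n=b^k$, give the claim. ∎

### A.2 Proof of Theorem 2

**Lemma 4.** *Let $\mu$ be a finitely supported distribution on the unit ball, and let $A\subseteq\operatorname{supp}\mu$ be nonempty. Suppose that the mean of $\mu$ conditioned on $A$ has norm at least $\alpha\ge0$. For every $\varepsilon\in(0,1)$, some $x\in A$ satisfies*

$$
\mu\{x'\mid\langle x,x'\rangle\ge\alpha^2-\varepsilon\}\ge\varepsilon\mu(A)/2 .
$$

*Proof.* Draw $x,x'$ independently from $\mu$ conditioned on $A$. Put $s=\alpha^2-\varepsilon$ and $P=\Pr[\langle x,x'\rangle\ge s]$. Then

$$
\alpha^2\le\mathbb E\langle x,x'\rangle\le s+P(1-s)\le s+2P .
$$

Thus $P\ge\varepsilon/2$, and averaging over $x$ gives the claim. ∎

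*Proof of Theorem 2.* Let $k=k(c)$. For $\varepsilon\in(0,1/2)$, define

$$
\alpha_0=0,\qquad s_j=\alpha_j^2-\varepsilon,\qquad \alpha_{j+1}=\frac{c^2-1+2s_j}{2c}.
$$

By induction, $0\le\alpha_j\le a_j$. In particular, $s_j\le1$ for $j\le k$. Since $a_{k+1}>1$, continuity allows us to fix $\varepsilon=\varepsilon(c)$ so that $\alpha_{k+1}>1$. Put

$$
\lambda=\frac{\varepsilon}{2(k+1)},\qquad
\lambda_j=\lambda\Big(\frac{\lambda}{4r}\Big)^j,\qquad
\kappa(c)=\lambda\Big(\frac\lambda4\Big)^k .
$$

For $0\le j\le k$, let

$$
G_j=\big\{x\in\operatorname{supp}\mu\ \big|\ \mu\{x'\mid\langle x,x'\rangle\ge s_j\}\ge\lambda_j\big\}.
$$

If $\|x'\|\le1$ and $\langle x,x'\rangle\ge s_j$, then $\|x-x'\|^2\le\|x\|^2+1-2s_j$. Hence, for $x\in G_j$, the radius

$$
t_j(x)=\sqrt{\|x\|^2+1-2s_j}
$$

is well defined, and the ball of this radius around $x$ has mass at least $\lambda_j\ge\kappa(c)r^{-k}$.

Suppose that the conclusion of the theorem is false. Then

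$$
\Pr_{B\sim Q}[d(x,B)\le t_j(x)]>\lambda_j/4\qquad(0\le j\le k,\ x\in G_j). \tag{7}
$$

Consider $x\in G_j$ and a point $p$ with $\|p\|\ge c$ and $\|x-p\|\le t_j(x)$. Expanding the square gives

$$
\Big\langle x,\frac p{\|p\|}\Big\rangle\ \ge\ \frac{\|p\|^2-1+2s_j}{2\|p\|}\ \ge\ \alpha_{j+1}. \tag{8}
$$

The second inequality holds because the middle expression is nondecreasing in $\|p\|\ge1$ when $s_j\le1$. We derive a contradiction from three claims.

*Claim 1: $G_k$ is empty.* If $x\in G_k$, then (7) supplies a point $p$ as in (8). This gives $\|x\|\ge\alpha_{k+1}>1$, which is impossible.

*Claim 2: $Z=\operatorname{supp}\mu\setminus G_0$ has mass less than $1/(k+1)$.* If $Z$ is nonempty, apply Lemma 4 to $Z$ with $\alpha=0$. The resulting point is not in $G_0$, so $\varepsilon\mu(Z)/2<\lambda$.

*Claim 3: for $j<k$, the set $Z=G_j\setminus G_{j+1}$ has mass less than $1/(k+1)$.* Assume that $Z$ is nonempty. Averaging (7) over $Z$, we find a bag $B\in\operatorname{supp}Q$ with

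$$
\mu\{x\in Z\mid d(x,B)\le t_j(x)\}\ge\lambda_j\mu(Z)/4 .
$$

Since $|B|\le r$, there is $p\in B$ such that $A=\{x\in Z\mid\|x-p\|\le t_j(x)\}$ has mass at least $\lambda_j\mu(Z)/(4r)$. By (8), the conditional mean on $A$ has norm at least $\alpha_{j+1}$. The point of $A$ given by Lemma 4 is not in $G_{j+1}$, so

$$
\frac{\varepsilon\lambda_j\mu(Z)}{8r}<\lambda_{j+1}=\frac{\lambda\lambda_j}{4r}.
$$

Thus $\mu(Z)<2\lambda/\varepsilon=1/(k+1)$.

By Claim 1, the $k+1$ sets in Claims 2 and 3 cover the support of $\mu$. Their total mass is less than $1$, a contradiction. ∎

### A.3 Proof of Theorem 1: Upper Bounds

We first learn an approximate shapelet without restriction. We then simulate it with extracted features.

Fix $c'\in(1,c)$. A *state* is a pair $(z,t)\in\mathbb R^\ell\times(0,\infty)$ or the symbol $\bot$. The state $(z,t)$ *fails* on a positive bag if $d(z,B)>t$, and on a negative bag if $d(z,B)<c't$. The state $\bot$ fails exactly on the positive bags.

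**Lemma 5.** *Given $n$ examples from a $c$-separated distribution, a randomized learner can output a state whose expected failure probability is $O((\log r)/n)$. The constant depends only on $c$ and $c'$.*

*Proof.* We combine a perceptron-type update with weighted branching in the style of Auer and Long (1999). Choose $\varepsilon\in(0,1)$ with $c^2-2\varepsilon\ge c'^2(1+2\varepsilon)$. Let $\Gamma=\varepsilon\mathbb Z\cap[0,1]$ and $\eta=\varepsilon/(8c^2)$. For $\omega\in\Gamma$, put $t_\omega=\sqrt{1-\omega+2\varepsilon}$. Then

$$
c'^2t_\omega^2\le c^2-\omega-2\varepsilon. \tag{9}
$$

We maintain a weighted list of states, starting from $\bot$ with weight $1$. On an example $(B,y)$, every failing state is replaced by its children:

- the children of $\bot$ are $(x,t_\omega)$, for $x\in B$ and $\omega\in\Gamma$;
- the children of $(z,t)$ are $(z+y\eta(x-z),t_\omega)$, for $x\in B$ and $\omega\in\Gamma$.

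Each child receives a fraction $1/(2r|\Gamma|)$ of its parent's weight. If a fraction $f_i$ of the weight fails on example $i$, the total weight is multiplied by at most $1-f_i/2$.

Call $(z,t_\omega)$ *faithful* if $\|z-z^*\|\le1$ and $\big|\omega-\|z-z^*\|^2\big|\le\varepsilon$. When $\bot$ fails, it has a faithful child centered at a witness.

Now suppose that a faithful state fails on $(B,y)$. If $y=+1$, let $x\in B$ be a witness. If $y=-1$, let $x\in B$ be nearest to $z$. In both cases $\|x-z\|\le2c$. Consider the identity

$$
2\langle x-z,z^*-z\rangle=\|x-z\|^2+\|z-z^*\|^2-\|x-z^*\|^2 .
$$

If $y=+1$, the right-hand side exceeds $(1-\omega+2\varepsilon)+(\omega-\varepsilon)-1=\varepsilon$. If $y=-1$, then by (9) it is less than $(c^2-\omega-2\varepsilon)+(\omega+\varepsilon)-c^2=-\varepsilon$. Hence $z'=z+y\eta(x-z)$ satisfies

$$
\|z'-z^*\|^2\le\|z-z^*\|^2-\eta\varepsilon+4c^2\eta^2=\|z-z^*\|^2-\frac{\varepsilon^2}{16c^2},
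$$

and one of the children centered at $z'$ is faithful.

Following these children from $\bot$, we obtain a line of descent with at most $J=1+16c^2/\varepsilon^2$ replacements. The total weight therefore never falls below $(2r|\Gamma|)^{-J}$, and so

$$
\sum_{i=1}^nf_i\le2J\ln(2r|\Gamma|).
$$

Choose $i\in[n]$ uniformly, and output a state drawn by weight from the list held just before example $i$. That list is independent of example $i$, so the expected failure probability is $\mathbb E[\sum_if_i]/n$. ∎

**Lemma 6.** *Let $c'>\sqrt2$, and fix a state with failure probability $\varphi$ under $D$. Given this state and $n$ fresh examples, an extraction-based learner achieves expected error at most*

$$
\varphi+\frac{4\,r^{k(c')}}{3\kappa(c')(n+1)} .
$$

*Proof.* For $\bot$, predict $-1$. Otherwise, translate and rescale so that the state is $(0,1)$. From each positive training bag $B_i$ on which the state does not fail, select an instance $x_i$ of minimum norm, breaking ties by a fixed order. Then $\|x_i\|\le1$.

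Predict $-1$ on $B$ if and only if there exists a bag $C$ with

$$
d(0,C)\ge c'\qquad\text{and}\qquad d(x_i,C)\le d(x_i,B)\ \text{ for all selected }x_i .
$$

This rule has the form (2). It is correct on every negative bag on which the state does not fail, since we may take $C=B$.

For positive bags we use a leave-one-out argument. Among $n+1$ examples, let $I$ be the set of indices $i$ such that $y_i=+1$, the state does not fail on $B_i$, and the rule built from the other $n$ examples misclassifies $B_i$. For each $i\in I$, there is a bag $C_i$ with $d(0,C_i)\ge c'$ and

$$
d(x_j,C_i)\le d(x_j,B_i)\le\|x_j-x_i\|\qquad(j\in I\setminus\{i\}). \tag{10}
$$

Suppose that $I$ is nonempty. Let $\mu$ and $Q$ be the distributions of $x_i$ and $C_i$ for uniform $i\in I$. Theorem 2 gives a ball, centered at some $x_j$, with mass $M\ge\kappa(c')r^{-k(c')}$. By (10), if $i\ne j$ and $x_i$ lies in this ball, then $C_i$ meets it. Therefore $M-1/|I|\le M/4$, that is, $|I|\le4/(3M)$.

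By exchangeability, the expected error is at most $\varphi+\mathbb E|I|/(n+1)$, which proves the lemma. ∎

*Proof of the upper bounds in Theorem 1.* A random constant classifier has expected error $1/2$. This proves (i) and covers $m=1$.

For $R_{\rm all}$, apply Lemma 5 with $c'=(1+c)/2$. Predict $+1$ exactly when $d(z,B)\le t$, and always predict $-1$ for $\bot$. Every mistake is a failure, so $R_{\rm all}=O((\log r)/m)$.

Let $c>\sqrt2$ and $m\ge2$. The strict inequality $a_{k(c)+1}>1$ persists in a neighborhood of $c$. We can therefore choose $c'\in(\sqrt2,c)$ with $k(c')\le k(c)$. Apply Lemma 5 to one half of the sample and Lemma 6 to the other. The resulting learner is extraction-based, and its expected error is

$$
O\!\left(\frac{\log r+r^{k(c)}}m\right).
$$

This gives (ii) when $k(c)\ge1$ and (iii) when $k(c)=0$. ∎

### A.4 Proof of Theorem 3

*Proof.* Let $k=k(c)$ and $\kappa=\kappa(c)$, and translate so that $z^*=0$. Suppose that both labels occur, and choose a witness $x_i$ in each positive bag. By the minimax theorem, the value of OP 1 is

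$$
\min_\nu\ \max_{h\in H_S}\ \mathbb E_{(i,j)\sim\nu}\,[h(B_i)-2h(B_j)],
$$

where $\nu$ ranges over distributions on pairs with $y_i=+1$ and $y_j=-1$.

Given $\nu$, apply Theorem 2 to the distributions of $x_i$ and $B_j$. Shrink the resulting radius to the distance of the farthest support point in the ball. This preserves both conclusions and gives a stump $h\in H_S$ with $\mathbb E\,h(B_i)\ge M$ and $\mathbb E\,h(B_j)\le M/4$. Thus the value of OP 1 is at least $\kappa r^{-k}/2$.

Since $g\ge0$, it follows that $\theta\ge\kappa r^{-k}/2$ and that $g(B_j)\le\theta/2$ on the negative bags. By the multiplicative Chernoff bounds, Step 3 misclassifies a given positive training bag with probability at most $e^{-N\theta/32}$, and a given negative one with probability at most $e^{-N\theta/24}$. Each attempt therefore succeeds with probability at least $1/2$. Moreover,

$$
N\le N_0:=\lceil64\,r^k\ln(2m)/\kappa\rceil .
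$$

Since OP 1 has polynomial size, this proves the claim on the running time.

For the error we use sample compression (Littlestone and Warmuth, 1986). Every output, including a constant one, is described by an integer $0\le N\le N_0$, a threshold in $\{0,\dots,N+1\}$, and $2N$ positions of instances in the sample. There are at most $(N_0+2)^2(mr)^{2N_0}$ descriptions, and each refers to at most $2N_0$ examples.

Fix a description and condition on the examples it refers to. If its classifier has error above $\epsilon$, it is consistent with the remaining examples with probability at most $e^{-\epsilon(m-2N_0)}$. A union bound proves the theorem for $m\ge4N_0$. For smaller $m$ the stated bound is trivial. ∎

### A.5 Proof of Theorem 4

*Proof.* Put $z^*=0$, and let $W$ be the set of witnesses in $P_S$. As in the one-class SVM (Schölkopf et al., 2001), let $\mathbf w$ minimize $\sum_{z,z'}w_zw_{z'}K(z,z')$ over probability vectors on $W$. Let $E$ be the minimum, and put $V(p)=\sum_zw_zK(z,p)$.

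The optimality conditions give $V\ge E$ on $W$, with equality on the support of $\mathbf w$. Hence $g\ge E$ on every positive bag of $S$. Two independent points drawn from $\mathbf w$ have mean squared distance at most $2$, so Jensen's inequality gives

$$
E\ge e^{-2\sigma}=(2r)^{-4/(c^2-2)}.
$$

Let $\|p\|\ge c$, and define the distribution $\nu_z=w_zK(z,p)/V(p)$. Since $V=E$ on its support, Jensen's inequality gives

$$
E=\mathbb E_{z'\sim\nu}V(z')
=V(p)\,\mathbb E_{z,z'\sim\nu}\frac{K(z,z')}{K(z,p)}
\ge V(p)\exp\!\Big(\sigma\,\mathbb E\big[\|z-p\|^2-\|z-z'\|^2\big]\Big).
$$

Let $\bar z$ be the mean of $\nu$, and put $a=\|\bar z\|\le1$. The last expectation equals

$$
\|\bar z-p\|^2-\mathbb E\|z-\bar z\|^2\ \ge\ (c-a)^2-(1-a^2)\ \ge\ \frac{c^2-2}2 .
$$

Thus $V(p)\le E/(2r)$. Every negative bag therefore satisfies $g(B)\le\sum_{p\in B}V(p)\le E/2$. ∎

### A.6 Proof of Theorem 5

*Proof.* We first construct a masked family in low dimension. In case (i), choose $\bar c\in(c,\sqrt2)$ and apply Lemma 2 with ratio $\bar c$. In case (ii), choose $\bar c\in(c,c_k)$ and apply Lemma 3 with ratio $\bar c$, taking $\beta_0,\dots,\beta_k$ to be the orbit of $0$ under $T_{c_k}$. Then $\beta_k=1$ and $\beta_i>T_{\bar c}(\beta_{i-1})$.

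In both cases, we obtain a family of size $n$ with $|C_v|=h$ and slack $\Delta>0$ independent of $n$. It has at most $3n$ points, all of norm at most $\bar c$.

Choose $\varepsilon>0$ with $4\bar c^2\varepsilon\le\Delta$ and $(1-\varepsilon)\bar c^2\ge c^2$. By Johnson and Lindenstrauss (1984), there is a linear map into dimension $\ell_0=O(\varepsilon^{-2}\log n)$ that multiplies each squared distance among these points and the origin by a factor in $[1-\varepsilon,1]$. No squared distance changes by more than $\Delta$. The image is therefore a masked family of ratio $c$ and slack $0$, which we again denote by $(x_v,C_v)$.

Put $\ell=\ell_0+2$ and $\Lambda=2\bar c$. We call an entry equal to $\Lambda$ a *marker*. Every coordinate of the family has absolute value at most $\Lambda/2$. The series $\boldsymbol\tau_v^+$ consists of the $h+3$ blocks

$$
(\Lambda,\xi,\Lambda)\ \ (\xi\in C_v),\qquad(\Lambda,x_v,0),\qquad(0,x_v,\Lambda),\qquad(\Lambda,x_v,\Lambda),
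$$

with $\ell_{\max}$ zeros before, between and after the blocks. The series $\boldsymbol\tau_v^-$ is obtained by replacing the last block with zeros. Their common length is at most $(2h+7)\ell_{\max}$, and a window of length at most $\ell_{\max}$ meets at most one block. Let $D$ be uniform over the $2n$ examples $(\boldsymbol\tau_v^\pm,\pm1)$.

The shapelet $z^*=(\Lambda,0,\dots,0,\Lambda)\in\mathbb R^\ell$ is within distance $1$ of the last block of $\boldsymbol\tau_v^+$. A window of length $\ell$ in $\boldsymbol\tau_v^-$ either lacks a marker at one end or equals $(\Lambda,\xi,\Lambda)$ with $\xi\in C_v$. In both cases, its distance from $z^*$ is at least $c$. Thus $D$ is $c$-separated.

Let $p$ be a window of $\boldsymbol\tau_w^\pm$ of length at most $\ell_{\max}$, with $w\ne v$. We claim that $p$ has the same distance to $\boldsymbol\tau_v^+$ and to $\boldsymbol\tau_v^-$. Every window of $\boldsymbol\tau_v^-$ of this length occurs in $\boldsymbol\tau_v^+$. It therefore suffices to take a window $x$ of $\boldsymbol\tau_v^+$ that meets the last block and to find a window of $\boldsymbol\tau_v^-$ at least as close to $p$. There are three cases.

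1. If $x$ omits one of the two markers, then $x$ also occurs at the block in which that marker is zero.
2. If $x$ contains both markers and $p$ lacks a marker at one of their positions, replace that marker of $x$ by zero. The result occurs in $\boldsymbol\tau_v^-$. Its distance to $p$ is no larger, because the corresponding entry of $p$ is at most $\Lambda/2$.
3. If $p$ has markers at both positions, then it contains a block $(\Lambda,p',\Lambda)$ at the same offset, with $p'\in C_w\cup\{x_w\}$. Choose $\xi\in C_v$ with $\|p'-\xi\|\le\|p'-x_v\|$, and replace $x_v$ by $\xi$ in $x$. The result occurs in $\boldsymbol\tau_v^-$.

This proves the claim. Hence the two series of an unseen index have identical features. As in Lemma 1, the expected error is at least $\frac12(1-1/n)^m\ge\frac12(1-m/n)$. ∎
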